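# Decoupling Pooled Screens under Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooled screen delivers several molecules to each cell and records one readout. We determine how much it reveals about the molecule-activity map. We assume finitely many activity levels, a fixed multiplicity of infection, and an assay with a noise floor, additive or not. For every self-averaging prior, however strongly it couples different molecules, the information per cell is asymptotically a minimum over fixed points that involves the prior only through single-molecule experiments. Up to negligible mass, every prior splits into a few self-averaging parts. With a vanishing calibration sample, optimal predictions under a self-averaging prior are asymptotically as accurate as if each molecule had been tested alone, with its cellmates replaced by noise at the level of the learner's own uncertainty. For finite assays with a small calibration sample, we also reduce pooled training to polynomially many runs of any single-molecule learners whose confusion tables converge.

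## 1 Introduction

The cost of a screen grows with the number of cells measured. Weinstein et al. (2025) proposed a way to get more from each cell. Their method, LIFT, delivers an average of $\bar m$ random molecules per cell, records one readout, and lets a neural network apportion the signal. They argue that $n$ such cells can be worth about $\bar m n$ individually labeled molecules.

Their analysis assumes additive readouts and cuts sequence space into fixed regions with unrelated activities. But the reason to train a network is that activities are related, through features that must be learned. This leaves open what a pooled screen is worth when the unknown is a function drawn from a rich prior.

No closed form can be expected, because even ordinary supervised learning curves depend on the prior in complicated ways. We show that, at a fixed multiplicity of infection (MOI), this is the only obstacle. Single-molecule learning curves determine pooled ones.

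**Overview and contributions** Throughout, activities take finitely many values and the assay has a noise floor. The assay may include saturation, interactions, sorting and cell death.

- We give an asymptotically exact formula for the information in a screen under any self-averaging prior, and extend it to all priors by a decomposition (Theorem 2). No independence between molecules is assumed.
- For self-averaging priors, we identify the distribution of Bayes-optimal predictions on new molecules, after a vanishing calibration sample is added (Theorem 3). This gives an exact form of the $\bar m n$ rule.
- For finite assays, we turn single-molecule learners with convergent confusion tables into pooled learners, using polynomially many calls and a small calibration sample (Theorem 5). This result needs no prior.

## 2 Decoupling a Pooled Screen

Consider a molecule $x$ in a cell with additive readout $y$ and noise $\xi$. Given a model $\hat f$, subtract the predicted activities of its cellmates:
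$$y-\sum_{\text{cellmates}}\hat f(x_j)=f(x)+\xi+\zeta .$$
Here $\zeta$ is the total prediction error on the cellmates. The left side looks like a measurement of $x$ alone, and a screen supplies about $\bar m n$ of them. Training on these gives a better model, which shrinks $\zeta$. This suggests that the final accuracy is a fixed point.

There are three reasons for doubt. Each readout is reused for every molecule in its cell. The model is fitted to the data it is used to correct. And under a dependent prior all molecules interact, so the usual argument from locally tree-like graphs is unavailable.

We prove that the picture is nevertheless exact, and we identify which fixed point describes optimal learning.

## 3 Related Work

We measure an experiment by its expected information (Lindley, 1956) and compare experiments in the order of Blackwell (1953). Jakobsen & Weinstein (2026) study the information gain of designed molecular mixtures. Our mixtures are random.

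Decoupling into effective scalar channels originates in multiuser detection (Guo & Verdú, 2005). For dense random measurements and product priors, exact formulas were proved by Reeves & Pfister (2019) and Barbier et al. (2019). Gabrié et al. (2018) treat a signal generated by one further random layer.

For sparse measurements, the closest results concern product priors. Montanari & Tse (2006) and Guo & Wang (2008) analyze them through belief propagation. Coja-Oghlan et al. (2018) prove the Bethe formula under symmetry and convexity conditions. For sparse block models, Dominguez & Mourrat (2022) derive a Hamilton–Jacobi equation and prove one bound. Dominguez & Mourrat (2024) show that the limit, if it exists, is attained at some fixed point. They also show that optimizing over all distributions can give the wrong answer, so the restriction to fixed points below matters. We take the enriched experiment and the contact-point argument from this line of work. Our subject is dependent priors, for which there is no single-variable channel to reduce to.

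Several other ideas are borrowed. Decorrelation by revealing a few labels is due to Montanari (2008), and concentration of the law of the marginals to Barbier & Panchenko (2022). Our paths are a form of adaptive interpolation (Barbier & Macris, 2019). Comparisons of Bethe values along ordered states appear in Kumar et al. (2014) and in arXiv:2612.35983.

Our training procedure is a cross-fitted relative of expectation propagation (Minka, 2001). Its analysis is a discrete analogue of the conditioning technique of Bolthausen (2014). Berthier et al. (2020) prove state evolution for non-separable Lipschitz denoisers and Gaussian matrices. We allow discontinuous learners, at the price of more calls.

## 4 Cell-Based Screens

### 4.1 Experimental Design

The unknown is a map $f:\mathcal X\to\mathcal A$ from a finite set of molecules to $q$ activity levels. The library is a distribution $p$ on $\mathcal X$.

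*Pooled measurements.* A screen of depth $t$ uses $\mathrm{Poisson}(nt)$ cells. Each receives $m\sim P$ independent molecules from $p$. The load distribution $P$ has mean $\bar m>0$ and finite variance; in LIFT it is Poisson. We record $(x_1,\dots,x_m,y)$ with probability $K(y\mid f(x_1),\dots,f(x_m))$. The readout $y$ lies in a countable set, $K$ is symmetric in the activities, and $\sum_yK\le1$. With the remaining probability the cell is lost, as in sorting or toxicity.

**Assumption 1 (Noise floor).** *There is $\gamma\in(0,1/2]$ such that $K(y\mid a,a_2,\dots,a_m)\ge\gamma K(y\mid a',a_2,\dots,a_m)$ for all arguments.*

Any assay can be perturbed to satisfy this, with an arbitrarily small change in information per cell, uniformly over priors (Appendix A).

*Single-molecule measurements.* A *design* $\mu$ is a family of finite measures $\mu(do\mid a)$ on outcomes. Its data form a Poisson process of pairs $(x,o)$ with intensity $n\,p(x)\,\mu(do\mid f(x))$. Its size $|\mu|$ is its largest total mass. Adding designs means running both. We write $\mu\preceq\mu'$ if $\mu$ can be obtained from $\mu'$ by randomly relabeling or discarding outcomes.

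The design $e$ reports the activity exactly, at unit rate. A design is *mild* if $\mu(\cdot\mid a)\ge\gamma\mu(\cdot\mid a')$ for all $a,a'$. A *gate* $g\in[\gamma,1]^{\mathcal A}$ is the mild design that has one outcome, of mass $g(a)$.

An *experiment* $z=(t,\mu)$ combines a screen of depth $t$ with a design $\mu$ that is a mild design plus a multiple of $e$. Experiments are ordered coordinatewise, and $z+\mu'$ means $(t,\mu+\mu')$. A family of experiments is *bounded* if $t+|\mu|$ is bounded on it.

### 4.2 Model and Training

Let $f$ have prior $\pi$. We let $n\to\infty$ with $\mathcal A$, $P$ and $K$ fixed. The objects $\mathcal X$, $p$ and $\pi$ may vary arbitrarily with $n$.

Let $D$ be the data of experiment $z$. We study
$$J(z)=\tfrac1n I(f;D),\qquad \Gamma(z)=\text{the law of }\ \mathbb P(f(x)=\cdot\mid D,x)\ \text{ for a fresh }x\sim p .$$
A distribution on probability vectors over $\mathcal A$, such as $\Gamma(z)$, is called a *state*. States carry the Wasserstein distance $d$ for the $\ell_1$ norm. We write $\Lambda\preceq\Lambda'$ if there are $\rho\sim\Lambda$ and $\rho'\sim\Lambda'$ with $\rho=\mathbb E[\rho'\mid\rho]$. A state determines the Bayes risk for any loss in $[0,1]$ with finitely many actions:
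$$\mathrm{risk}(\Lambda)=\int\min_{\hat a}\sum_a\rho(a)\,\mathrm{loss}(\hat a,a)\,\Lambda(d\rho).$$

Let $b_f$ be the law of $f(x)$ under $p$, and let $b=\mathbb E b_f$. Let $F_z(f)=\frac1n\mathrm{KL}(\mathbb P_{D\mid f}\,\|\,\mathbb P_D)$, so that $\mathbb EF_z=J(z)$.

**Definition (Self-averaging).** *The prior is self-averaging if $\mathbb E\|b_f-b\|\to0$ and $\mathbb E|F_z-J(z)|\to0$ for every fixed single-molecule experiment $z=(0,\mu)$.*

In words, most functions drawn from the prior are about equally hard to learn from single molecules.

*Training.* For the algorithmic results we assume a *finite assay*, with finitely many loads and readouts. Discarding large loads and binning readouts produces one. A classifier $h$ maps molecules to a finite set of scores. Its *table* is the joint law $Q(a,c)$ of $(f(x),h(x))$. Let $\nu_Q$ be the design that reports a load, a readout and the cellmates' scores:
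$$\nu_Q(m,y,c_2,\dots,c_m\mid a)=mP_m\sum_{a_2,\dots,a_m}K(y\mid a,a_2,\dots,a_m)\prod_{j=2}^mQ(a_j,c_j).$$

The following procedure takes data from $(1,ue)$, learners $\mathcal L_1,\dots,\mathcal L_R$, and anticipated tables $Q_0,\dots,Q_R$.

1. Assign each exact measurement to a validation set with probability $1/2$. Treat the others as extra one-molecule cells.
2. List the molecules of all cells in random order, with repetition. Assign each independently to one of $1/\delta$ folds, and give all the same initial score.
3. In round $s=1,\dots,R$, *label* each molecule with its cell's load, its readout, and the multiset of its cellmates' score histories.
4. For each fold, train candidates on the molecules outside it. To make a candidate, pass their labels independently through a stochastic matrix, which either outputs an outcome of $\nu_{Q_{s-1}}$ or discards the molecule, and run $\mathcal L_s$. Try every matrix with entries in $n^{-2}\mathbb Z$, $n^{C_s}$ times each.
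5. Score the fold with the candidate whose table on the validation set is closest to $Q_s$.

The output is any classifier selected in round $R$.

## 5 Theory

### 5.1 Model Reduction

Self-averaging is a weak requirement.

**Proposition 1.** *(a) Apart from prior mass $o(1)$, every prior is a mixture $\sum_iw_i\pi_i$ of at most $\log n$ disjoint parts, such that every sequence of parts is self-averaging. The parts are defined by single-molecule quantities.*

*(b) A prior is self-averaging if $f$ is constant on the regions of a partition, with independent values, and the largest region has library mass $o(1)$.*

*(c) A prior is self-averaging if $f(x)$ is the bin containing $N(Wx)$, under the following conditions. Molecules are encoded as vectors with $\|\mathbb E_p xx^\top\|_{\rm op}\to0$. The matrix $W$ has independent standard Gaussian entries and any number of rows. The map $N$ is real and $1$-Lipschitz. The bins are fixed intervals, and the probability that $N(Wx)$ lies within $\eta$ of an edge vanishes as $n\to\infty$ and then $\eta\to0$.*

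The proof is in Appendix B. Part (b) is the fixed-feature model of Weinstein et al. (2025), with discrete activities. In part (c) the features $W$ must be learned.

We now formalize Section 2. Extend $K$ multilinearly to probability vectors. For a state $\Lambda$, the *effective design* $\nu(\Lambda)$ reports $(m,y,\rho_2,\dots,\rho_m)$ with intensity
$$mP_m\,K(y\mid a,\rho_2,\dots,\rho_m)\,\Lambda(d\rho_2)\cdots\Lambda(d\rho_m).$$
It tests about $\bar mn$ molecules independently. Each is accompanied by fictitious cellmates, whose activities are known only through predictions drawn from $\Lambda$. This design is mild and has size at most $\bar m$.

Write $\mathrm{Ent}_\rho(k)=\mathbb E_\rho[k\log k]-\mathbb E_\rho k\,\log\mathbb E_\rho k$, and define
$$\phi_\mu(\rho)=\int\mathrm{Ent}_\rho\big(\mu(do\mid\cdot)\big),\qquad\langle\mu,\Lambda\rangle=\int\phi_\mu\,d\Lambda .$$
The first integral is computed with densities, and does not depend on the dominating measure. For a law $\rho$ on $\mathcal A^m$, let $\psi_m(\rho)=\sum_y\mathrm{Ent}_\rho K(y\mid\cdot)$, which lies in $[0,m\log q]$. With $m\sim P$ and independent $\rho_j\sim\Lambda$, set
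$$G(\Lambda)=\mathbb E\,\psi_m(\rho_1\otimes\dots\otimes\rho_m),\qquad V(\Lambda)=G(\Lambda)-\langle\nu(\Lambda),\Lambda\rangle .$$
Thus $G$ is the information in one cell, and $V\ge0$ is the total correlation that its readout induces among cellmates. Neither depends on the prior. Finally, for $z=(t,\mu)$, let
$$T_z\Lambda=\Gamma\big(0,\mu+t\nu(\Lambda)\big),\qquad B(\Lambda;z)=J\big(0,\mu+t\nu(\Lambda)\big)+tV(\Lambda),$$
$$\Phi(z)=\min_{\Lambda=T_z\Lambda}B(\Lambda;z).$$
The minimum is attained, and there is a least fixed point (Lemma A.3).

**Theorem 2 (Information).** *Under Assumption 1, if the prior is self-averaging, then $J(z)-\Phi(z)\to0$ uniformly over bounded experiments. In particular,*
$$\frac1nI(f;\text{screen of depth }1)=\min_{\Lambda=\Gamma(0,\nu(\Lambda))}\Big\{J\big(0,\nu(\Lambda)\big)+V(\Lambda)\Big\}+o(1).$$
*For an arbitrary prior, $J(z)=\sum_iw_i\Phi_i(z)+o(1)$, where $\Phi_i$ is computed from the part $\pi_i$ of Proposition 1(a).*

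The proof is in Appendices C and D. On the right side, the prior enters only through experiments with no pooling.

### 5.2 Efficiency Gain

The minimizer also describes predictions. To break ties and symmetries we add a calibration sample. Fix a dense sequence of gates $g_1,g_2,\dots$ and put $e_*=e+\sum_j2^{-j}g_j$.

**Theorem 3 (Prediction).** *Suppose Assumption 1 holds and the prior is self-averaging. Fix $z$, and let $\mathcal M_u$ be the set of minimizers defining $\Phi(z+ue_*)$. Then*
$$\int_0^1\max_{\Lambda\in\mathcal M_u}d\big(\Gamma(z+ue_*),\Lambda\big)\,du\to0 .$$
*In particular, the integrand tends to zero along some sequence $u_n\to0$.*

The proof is in Appendix E. A minimizer $\Lambda$ is the state produced by the single-molecule design $\nu(\Lambda)$ together with the side data. So the screen and its effective design have the same limiting Bayes risk for every loss.

For additive assays this has a simple reading. Let $W_\xi$ be the design that reports $a+\xi$.

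**Corollary 4.** *Suppose activities are integers, loads are Poisson, and $y=\sum_jf(x_j)+\xi$ with independent noise satisfying Assumption 1. Every fixed point $\Lambda$ of $T_{(1,\mu)}$ satisfies*
$$\Gamma(0,\mu+\bar mW_{\xi+\zeta})\preceq\Lambda\preceq\Gamma(0,\mu+\bar mW_\xi),$$
*where $\zeta$ is independent centered noise of variance $\bar m\,\mathrm{MSE}$, and $\mathrm{MSE}=\int\mathrm{Var}_\rho(a)\,\Lambda(d\rho)$.*

*Proof.* In $\nu(\Lambda)$ the number of cellmates is $\mathrm{Poisson}(\bar m)$. Subtracting their predicted means gives $\bar mW_{\xi+\zeta}\preceq\nu(\Lambda)$. Simulating them gives $\nu(\Lambda)\preceq\bar mW_\xi$. Now use that $\Gamma$ is increasing. ∎

In the setting of Theorem 3, then, $n$ additive cells are worth at most $\bar mn$ individual measurements. They are worth at least $\bar mn$ measurements with extra noise of variance $\bar m\,\mathrm{MSE}$. The penalty is set by the error of the trained model, and no sparsity assumption is needed.

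### 5.3 Reduction to Single-Molecule Training

The fixed point iteration can be carried out with other learners. A learner may use private randomness and private data that are independent of the screen given $f$. The same private input is used in every call.

**Theorem 5 (Training).** *Consider a finite assay satisfying Assumption 1, and any sequence of maps $f$ such that $b_f$ has a strictly positive limit. Let $Q_0$ be the limiting table of a constant classifier. Suppose that, for $s=1,\dots,R$, the learner $\mathcal L_s$ run on data from $\nu_{Q_{s-1}}$ returns a classifier whose table tends to $Q_s$ in probability.*

*Then for every $u>0$ there are constants $\delta,C_1,\dots,C_R$, depending only on $u$, the assay and the tables, such that the procedure of Section 4.2 returns a classifier whose table tends to $Q_R$ in probability. The number of calls and the overhead are polynomial in $n$.*

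The proof is in Appendix F. All rounds use the same cells, and each performs as if it had a fresh single-molecule dataset of full size.

**Corollary 6.** *Consider a finite assay satisfying Assumption 1 and a self-averaging prior. Suppose that $b$ has a strictly positive limit and that $J$ converges at every single-molecule experiment. Fix $z=(1,\mu)$, a loss, and $u,\epsilon>0$. Let $\underline\Lambda$ be the least fixed point of $T_z$. Using data from $z+ue$, and binned single-molecule posteriors as learners, the procedure attains expected loss at most $\mathrm{risk}(\underline\Lambda)+\epsilon+o(1)$.*

The proof is in Appendix G. When the least fixed point is the state identified by Theorem 3, pooled learning is therefore no harder than single-molecule inference, up to polynomial factors and a small calibration sample.

## 6 Discussion

These results separate two problems. One is how a function class is learned from single molecules. The other is how an assay mixes their signals. A fixed point equation joins them, so MOIs and sorting rules can be compared without solving a new pooled inference problem for each.

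**Limitations and assumptions** The MOI is fixed as $n$ grows, and we give no convergence rate. The error in Theorem 2 is $o(1)$ per cell, so the formula is informative when the screen carries information of order $n$. Theorems 2 and 3 assume the correct prior and assay. Molecules must interact only through their activity levels, although a level may encode several traits. The polynomial in Theorem 5 has a large exponent, and the procedure needs the anticipated tables. We report no laboratory or numerical experiments.

**Future directions** When the least fixed point is not a minimizer, Corollary 6 may fall short of optimal learning. It would be useful to know which changes to the library close that gap. It would also be useful to know when one call per fold and round suffices.

## A Order, Derivatives and Fixed Points

This appendix applies to every prior. Constants $C$ do not depend on $n$ or on the prior. We identify designs that dominate each other, and write $b(\Lambda)$ for the mean of a state.

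We use two elementary facts. First, replace each outcome of a mild design $\mu$ by its likelihood vector, scaled to have maximum one. This writes $\mu$ as a mixture of gates of total weight at most $|\mu|/\gamma$. Second, suppose a design lies below $\mu$ as a measure, and falls short by mass at most $\eta$ for each activity. Then the missing records can be manufactured from $\eta e$. We call this *topping up*.

**Lemma A.1.**

*(a) The maps $\Gamma$ and $\nu$ are increasing.*

*(b) If $\mu\preceq\mu'$ and $\Lambda\preceq\Lambda'$, then $\langle\mu'-\mu,\Lambda'-\Lambda\rangle\le0$. In particular, $0\le\langle g,\Lambda-\Lambda'\rangle\le\langle e,\Lambda-\Lambda'\rangle$ for every gate $g$.*

*(c) The derivative of $J$ at $z$ in the direction of a design $\mu'$ is $\langle\mu',\Gamma(z)\rangle$. Also $\partial_tJ(z)=\mathbb E\psi_m(\rho_{1:m})$, where $\rho_{1:m}$ is the joint posterior of the activities of $m\sim P$ fresh molecules. For $\Lambda_\theta=(1-\theta)\Lambda+\theta\Lambda'$,*
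$$\tfrac{d}{d\theta}G(\Lambda_\theta)=\langle\nu(\Lambda_\theta),\Lambda'-\Lambda\rangle+O\big(\|b(\Lambda')-b(\Lambda)\|\big).\tag{1}$$

*(d) For pairs that are comparable in either direction,*
$$G(\Lambda')\le G(\Lambda)+\langle\nu(\Lambda),\Lambda'-\Lambda\rangle,\qquad J(0,\mu')\le J(0,\mu)+\langle\mu'-\mu,\Gamma(0,\mu)\rangle .$$

*(e) If $\Lambda_u$ increases with a real parameter $u$, and $u$ is random, then $\mathbb EG(\Lambda_u)\le G(\mathbb E\Lambda_u)$.*

*Proof.* (a) The smaller experiment can be simulated from the larger, so its posterior is a conditional expectation of the larger one's. For $\nu$, replace each $\rho_j'$ by a draw of $\rho_j$ given $\rho_j'$, and use multilinearity of $K$.

(b) By Jensen's inequality it suffices to show that $\phi_{\mu'}-\phi_\mu$ is concave. First count "discarded" as an outcome of $\mu$. Up to a linear function of $\rho$, the difference is then a mixture of terms $-r\log(r/s)$. Here $r$ and $s$ are the densities of an outcome before and after relabeling. Both are linear in $\rho$, so each term is concave. Removing the extra outcome adds an $\mathrm{Ent}_\rho$ term, which is also concave. The last claim uses $0\preceq g\preceq e$.

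(c) Add independent Poisson data of intensity $\epsilon\lambda_f$. To first order in $\epsilon$, only the event of exactly one new record contributes information. Its contribution is $\epsilon\,\mathbb E\int\mathrm{Ent}_{\pi(\cdot\mid D)}(\lambda)$. This gives both derivatives of $J$, which are continuous at fixed $n$. For (1), use symmetry of $K$ and the chain rule
$$\mathrm{Ent}_{\rho_1\otimes\rho}(K)=\mathrm{Ent}_{\rho_1}(\mathbb E_\rho K)+\mathbb E_{\rho_1}\mathrm{Ent}_\rho(K).\tag{2}$$
The last term is linear in $\rho_1$, and its sum over $y$ is at most $m\log q$.

(d) Integrate (c) along the segment and apply (a) and (b). Comparable states have equal means.

(e) Let $G_m(\Lambda_1,\dots,\Lambda_m)=\mathbb E\psi_m(\rho_1\otimes\dots\otimes\rho_m)$ with independent $\rho_j\sim\Lambda_j$. By (2), raising $\Lambda_1$ to $\Lambda_1'$ changes $G_m$ by $\langle\mu,\Lambda'_1-\Lambda_1\rangle$, for a design $\mu$ that increases with the other arguments. By (b), this increment decreases in those arguments.

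Let $k(u,u')$ be the value of $G_m$ with $\Lambda_{u'}$ in one slot, $\Lambda_u$ in several others, and the rest fixed. Then $k(u,u)+k(u',u')\le k(u,u')+k(u',u)$. So giving one slot an independent copy of $u$ cannot decrease the expectation. Repeat for each slot. This is the rearrangement argument of Lorentz (1953). ∎

**Lemma A.2.**

*(a) $\nu(\Lambda')\preceq\nu(\Lambda)+C\,d(\Lambda,\Lambda')\,e$.*

*(b) Given a bound on experiments and $\eta>0$, there is a finite set of experiments, independent of $n$, with the following property. Each $z$ within the bound has a member $z^+\succeq z$ with $J(z^+)-J(z)\le\eta$ for every prior. If $z$ has depth zero, so does $z^+$.*

*(c) For every $\epsilon>0$ there are finite $k$ and $C_\epsilon$ such that, for all states,*
$$d(\Lambda,\Lambda')\le\epsilon+C_\epsilon\Big(\|b(\Lambda)-b(\Lambda')\|+\sum_{j\le k}|\langle g_j,\Lambda-\Lambda'\rangle|\Big).$$

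*Proof.* (a) Couple each $\rho_j$ optimally to $\rho'_j\sim\Lambda'$. Put $\theta=\prod_{j\ge2}(1-\|\rho_j-\rho_j'\|_1/\gamma)_+$. Assumption 1 gives $K(y\mid a,\rho'_2,\dots)\ge\theta K(y\mid a,\rho_2,\dots)$. Keep each outcome with probability $\theta$ and replace each $\rho_j$ by $\rho_j'$. The result lies below $\nu(\Lambda')$ and falls short by at most $2\mathbb E[m^2]\,d(\Lambda,\Lambda')/\gamma$. Top it up.

(b) The same argument gives $g'\preceq g+(2/\gamma)\|g-g'\|_\infty e$ for gates. Round gates to a fine grid, add a small multiple of $e$, and round all weights and the depth upward. Then $z\preceq z^+\preceq(t+\eta',\mu+\eta'e)$, with $\eta'$ as small as desired. The derivatives in Lemma A.1(c) are bounded.

(c) Suppose the means and all gate pairings agree. Take gates $1-\theta v$ with $v\in[0,1]^{\mathcal A}$ and $0\le\theta\le1/2$. Then $(1-\theta\rho\cdot v)\log(1-\theta\rho\cdot v)$ has the same integral under both states. Every nonconstant Taylor coefficient of $(1-s)\log(1-s)$ is nonzero. So all moments agree, and $\Lambda=\Lambda'$. The compact set $\{d\ge\epsilon\}$ is therefore covered by the open sets on which one of these differences is nonzero. Take a finite subcover. ∎

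Adding $\eta$ to the depth or size of an experiment changes its data with probability $O(n\eta)$. It therefore moves $\Gamma$ by $O(n\eta)$. Combined with Lemma A.2(a), and tested against convex functions, this shows that $T_z$ is continuous at fixed $n$. So is $B$. Monotone sequences of states converge, because their integrals of convex functions do.

**Lemma A.3.** *There is a least fixed point, and $\Phi(z)$ is attained. If $T_z\Lambda$ is comparable with $\Lambda$, then $\Phi(z)\le B(\Lambda;z)$. Hence, if $\Lambda^*$ is a minimizer at $z$ and $z'$ is comparable with $z$,*
$$\Phi(z')\le B(\Lambda^*;z').\tag{3}$$
*Increasing the depth by $\eta$, or adding a design of size $\eta$, changes $\Phi$ by at most $C\eta$.*

*Proof.* The iterates of the point mass at $b$ increase to the least fixed point. The fixed points form a compact set.

Let $\Lambda'=T_z\Lambda$ be comparable with $\Lambda$. Lemma A.1(d) gives
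$$B(\Lambda';z)-B(\Lambda;z)\le t\big[\langle\nu(\Lambda')-\nu(\Lambda),\Lambda'\rangle+\langle\nu(\Lambda),\Lambda'-\Lambda\rangle-\langle\nu(\Lambda'),\Lambda'\rangle+\langle\nu(\Lambda),\Lambda\rangle\big]=0 .$$
The iterates are monotone, so they converge to a fixed point with no larger value of $B$.

For (3), note that $T_{z'}\Lambda^*$ is comparable with $T_z\Lambda^*=\Lambda^*$. The last claim follows from (3) in both directions, since $B$ changes by at most $C\eta$. ∎

*Removing the noise floor.* Given any assay, resample each activity uniformly with probability $\eta$ before applying $K$. The new assay satisfies Assumption 1. If $M$ is the resampling matrix on $\mathcal A^m$, then $\psi_m(\rho)$ becomes $\psi_m(\rho M)-\sum_a\rho(a)\psi_m(M_{a\cdot})$. This tends to $\psi_m(\rho)$ uniformly as $\eta\to0$. Exchange the two assays gradually and apply the formula for $\partial_tJ$, whose proof did not use Assumption 1. By dominated convergence in $m$, the change in $J$ vanishes uniformly in $n$ and $\pi$.

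## B Proof of Proposition 1

Call a self-averaging prior *stable* if $\mathbb E|F_z-J(z)|\to0$ also at positive depths. Data processing gives $F_z\le F_{z^+}$ pointwise. By Lemma A.2(b), self-averaging and stability can therefore be checked on a countable list $z_1,z_2,\dots$, and they then hold uniformly over bounded experiments.

**(a)** Let $C_j$ bound $J(z_j)$ for all priors. Given $k$, discard the functions with $F_{z_j}>k^2C_j$ for some $j\le k$. They have mass at most $1/k$. Partition the rest by the values of $b_f,F_{z_1},\dots,F_{z_k}$, rounded to multiples of $1/k$. Let $k\to\infty$ so slowly that there are at most $\log n$ parts. Discard parts of weight below $1/n$.

Let $F^i_z$ and $J_i$ be computed under the conditional prior $\pi_i$. The law of $D$ under $\pi$ is at least $w_i$ times its law under $\pi_i$. So $F_z\le F_z^i+(\log n)/n$ on part $i$. Nonnegativity of KL divergence gives $\mathbb E_iF_z\ge\mathbb E_iF^i_z$. Hence
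$$\mathbb E_i|F_z-F_z^i|\le2(\log n)/n ,\tag{4}$$
and every sequence of parts is stable. The index of the part has entropy $o(n)$. Information per cell is bounded under every prior, including the discarded one. Therefore
$$J(z)=\sum_iw_iJ_i(z)+o(1)\tag{5}$$
uniformly over bounded experiments. Using only the $z_j$ of depth zero proves (a), and (5) still holds.

We record a consequence of the full construction. If $\pi$ is self-averaging, (4) gives $\sum_iw_i|J_i(0,\mu)-J(0,\mu)|\to0$, and similarly for the means $b$. By Markov's inequality and a diagonal argument, we can discard further mass $o(1)$ so that every sequence $\tilde\pi$ of remaining parts is a *companion* of $\pi$. This means that $\tilde\pi$ is stable, $\tilde b-b\to0$, and
$$\tilde J(0,\mu)-J(0,\mu)\to0\quad\text{uniformly over bounded }\mu.\tag{6}$$
Tildes denote quantities computed under $\tilde\pi$.

**(b, c)** We first show that it suffices to prove concentration of functions that are Lipschitz for the distance $p(f\ne f')$. The vector $b_f$ is such a function.

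For a mixture of gates, take likelihoods relative to the Poisson process in which every gate keeps every molecule. Then $nF(f)=\mathbb E_f\log L_f-\mathbb E_f\log L_\pi$. The first term is $n$ times the library average of a bounded function of $f(x)$. Adding a record changes $\log L_\pi$ by at most $\log(1/\gamma)$. The data under $f$ and $f'$ can be coupled to differ in at most $Cn\,p(f\neq f')$ records on average. So $F$ is Lipschitz.

To handle $e$, replace its report by a uniform one with probability $\eta$. The result is mild with a smaller constant. This lowers $F$ pointwise. By Lemma A.1(c), it lowers the mean by an amount that vanishes with $\eta$, uniformly in $n$. The reduction follows.

In (b), the Efron–Stein inequality bounds the variance of a $1$-Lipschitz function by the sum of the squared region masses.

In (c), identify activities with vertices of the simplex, and extend the Lipschitz function to simplex-valued maps in $L^1(p)$. Replace binning by an $O(1/\eta)$-Lipschitz map that agrees with it at distance more than $\eta$ from the edges. The expected error vanishes as $n\to\infty$ and then $\eta\to0$. The resulting function of $W$ has Lipschitz constant $O(\|\mathbb E_pxx^\top\|_{\rm op}^{1/2}/\eta)$. The Gaussian Poincaré inequality completes the proof. ∎

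## C The Information in One More Cell

Define
$$S(z)=\langle e,\Gamma(z)\rangle=H(f(x)\mid x,D),\qquad\sigma_v(z)=S(z)-S(z+ve),\qquad r(z)=\partial_tJ(z)-G(\Gamma(z)).$$
The function $S$ is decreasing and lies in $[0,\log q]$. By Lemma A.1, for every prior and gate,
$$0\le\langle g,\Gamma(z)\rangle-\frac{J(z+vg)-J(z)}v\le\sigma_v(z).\tag{7}$$

Call a bounded family $z(u)$, $0\le u\le2$, *spreading* if $z(u)+ve\preceq z(u+v)$ whenever $v\ge0$ and $u+v\le2$. For such a family and $v\le1$, telescoping gives
$$\int_0^1\sigma_v(z(u))\,du\le\int_0^1\big[S(z(u))-S(z(u+v))\big]du\le v\log q.\tag{8}$$

Let $\Gamma_D$ be the conditional law, given $D$, of the posterior vector of a fresh molecule. Thus $\Gamma(z)=\mathbb E\Gamma_D$.

**Lemma C.1.** *Let the prior be stable. For every $\epsilon>0$ there is $C_\epsilon$ such that, for each fixed $v\in(0,1]$ and $m$, uniformly over bounded $z$,*
$$\mathbb E\,\mathrm{KL}(\rho_{1:m}\,\|\,\rho_1\otimes\dots\otimes\rho_m)\le m\sigma_v(z)+o(1),\tag{9}$$
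$$\mathbb E\,d(\Gamma_D,\Gamma(z))\le\epsilon+C_\epsilon\sigma_v(z)+o(1).\tag{10}$$
*Here the $\rho_j$ are the marginals of $\rho_{1:m}$. At depth zero, self-averaging suffices for these two bounds. For a stable prior, uniformly over spreading families with a common bound,*
$$\int_0^1|r(z(u))|\,du\to0.\tag{11}$$

*Proof.* Let $S_j$ be the conditional entropy of a fresh activity, given $D$ and $j$ further exact measurements. It decreases in $j$. The left side of (9) equals $\sum_{j<m}(S_0-S_j)$. Also $S(z+ve)\le S_m+\mathbb P(\mathrm{Poisson}(vn)<m)\log q$. This proves (9).

Let $\iota_z=\log(d\mathbb P_{D\mid f}/d\mathbb P_D)$. Given $f$, the data form a Poisson process. The Poisson Poincaré inequality (Last & Penrose, 2017, Chapter 18) bounds the variance of a functional by its expected squared add-one increment, integrated against the intensity.

Adding a record changes $\iota_z$ by the log ratio of its true intensity to its posterior mean intensity. In absolute value this is at most $m\log(1/\gamma)$ for a cell and $\log(1/\gamma)$ for a gate. For an exact measurement it is $-\log\rho(f(x))$, whose mean square is $\mathbb E\sum_a\rho(a)\log^2\rho(a)\le C$. So $\mathbb E\,\mathrm{Var}(\iota_z\mid f)\le Cn$. Since $\mathbb E[\iota_z\mid f]=nF_z$, stability gives
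$$\mathbb E|\iota_z-nJ(z)|=o(n).$$

Let $D'$ be additional data from $vg$, and set $Y=\mathbb E[\iota_{z+vg}-\iota_z\mid D]/(vn)$. Then $\mathbb E|Y-\mathbb EY|\to0$. The quantity $vnY$ is the information in $D'$ under the prior $\pi(\cdot\mid D)$. It is at most the mean divergence of $\mathbb P_{D'\mid f}$ from the Poisson process with the posterior mean intensity. That is, $Y\le\langle g,\Gamma_D\rangle$.

By (7), the gap in this inequality has mean at most $\sigma_v(z)$. Therefore
$$\mathbb E|\langle g,\Gamma_D-\Gamma(z)\rangle|\le2\sigma_v(z)+o(1).$$
The mean of $\Gamma_D$ is $\mathbb E[b_f\mid D]$, which concentrates at $b$. Lemma A.2(c) now gives (10).

Finally, truncate the load $m$, and use uniform continuity of $\psi_m$ and $G$. Pinsker's inequality and (9) compare $\partial_tJ$ with $\mathbb EG(\Gamma_D)$. Equation (10) compares the latter with $G(\Gamma(z))$. Thus $|r(z)|\le\epsilon+C'_\epsilon\sigma_v(z)+o(1)$. Apply (8), and let $n\to\infty$, then $v\to0$, then $\epsilon\to0$. ∎

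## D Proof of Theorem 2

Let $\pi$ be self-averaging. We show that $\tilde J(z)-\Phi(z)\to0$ for every companion and every bounded sequence $z=(t,\mu)$. Here $\Phi$ is always computed under $\pi$. Taking the worst part and experiment for each $n$ makes the convergence uniform, and (5) then gives the first claim. The claim for arbitrary priors follows by applying the first claim to the parts in Proposition 1(a), and using (5) again.

### D.1 Upper Bound

Fix $\epsilon\in(0,1)$. Choose $k$ so that every gate $g$ satisfies $\|\phi_g-\phi_{g_j}\|_\infty\le\epsilon$ for some $j\le k$. Define
$$\bar J(z')=\frac1\epsilon\int_0^\epsilon\tilde J(z'+ue)\,du,\qquad\bar\Gamma(z')=\frac1\epsilon\int_0^\epsilon\tilde\Gamma(z'+ue)\,du .$$
The derivative of $\bar J$ in the direction $g$ is $\langle g,\bar\Gamma\rangle$. The averaged states form a chain. So (11) and Lemma A.1(e) give, uniformly over bounded experiments,
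$$\partial_t\bar J\le G(\bar\Gamma)+o(1).\tag{12}$$
This step replaces any convexity assumption on the assay.

Put $z'=(t',\mu+\sum_{j\le k}s_jg_j)$ and $\lambda=4\epsilon\bar m/\gamma$. Maximize the continuous function
$$\Psi(t',s)=\bar J(z')-\Phi(z')-\epsilon\sum_js_j-\lambda t'$$
over $0\le t'\le t$, $s_j\ge0$ and $\sum_js_j\le L$.

At depth zero, $\Phi=J$. By (6) and the Lipschitz bounds in depth, $|\bar J-\Phi|\le C_1$ on this domain for large $n$, with $C_1$ independent of $L$. Take $L=3C_1/\epsilon$. Then the maximum is not on the face $\sum_js_j=L$.

Suppose it occurs at $t'>0$, and let $\Lambda^*$ be a minimizer for $\Phi(z')$ there. At that point, $B(\Lambda^*;\cdot)$ has derivative $\langle g_j,\Lambda^*\rangle$ in $s_j$. Its derivative in $t'$ is $\langle\nu(\Lambda^*),\Lambda^*\rangle+V(\Lambda^*)=G(\Lambda^*)$.

Increasing $s_j$ or decreasing $t'$ gives a comparable experiment. So (3) and maximality imply
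$$\langle g_j,\bar\Gamma-\Lambda^*\rangle\le\epsilon\quad(j\le k),\qquad\partial_t\bar J\ge G(\Lambda^*)+\lambda.\tag{13}$$
The first inequality extends to all gates, with $3\epsilon$ in place of $\epsilon$. Each effective design is a mixture of gates of weight at most $\bar m/\gamma$. Hence (1) and $\tilde b-b\to0$ give
$$G(\bar\Gamma)\le G(\Lambda^*)+3\epsilon\bar m/\gamma+o(1).$$
For large $n$, this contradicts (12) and (13).

So the maximum occurs at $t'=0$, where $\Psi\le\epsilon\log q+o(1)$ by (6). Evaluating $\Psi$ at $(t,0)$ gives
$$\tilde J(z)\le\bar J(z)\le\Phi(z)+C\epsilon+o(1).$$

### D.2 Lower Bound

We exchange cells for single-molecule tests, and show that the state stays constant during the exchange.

*Paths.* For a gate $g$ and $v\in(0,1]$, define two increasing maps from experiments to designs:
$$U(z')=\nu(\tilde\Gamma(z')),\qquad U^g(z')=\int_0^1\nu\big((1-\theta)\tilde\Gamma(z')+\theta\tilde\Gamma(z'+vg)\big)\,d\theta .$$
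They satisfy $U(z')\preceq U^g(z')\preceq U(z'+ve)$.

Start at $z+ue$. Over a time interval of length $t$, reduce the depth at unit rate and add the design $U$ at unit rate. Evaluate $U$ at the start of each of $n^2$ equal steps. Call this path $z_s(u)$, and define $z_s^g(u)$ in the same way using $U^g$. Within a step, states move by $O(1/n)$.

Induction over the steps shows that, for each $s$, both families are spreading in $u$, and
$$z_s(u)\preceq z_s^g(u),\qquad z_s^g(u)+ve\preceq z_s(u+v).\tag{14}$$
For example, the last relation persists because it implies $U^g(z^g_s(u))\preceq U(z^g_s(u)+ve)\preceq U(z_s(u+v))$.

*The state is conserved.* Let $\Delta_s(u)=\tilde J(z_s^g(u)+vg)-\tilde J(z_s^g(u))$. By (1),
$$G(\tilde\Gamma(z'+vg))-G(\tilde\Gamma(z'))=\langle U^g(z'),\tilde\Gamma(z'+vg)-\tilde\Gamma(z')\rangle .$$
Therefore $\partial_s\Delta_s=\tilde r(z^g_s)-\tilde r(z^g_s+vg)+o(1)$. By (11), $\int_0^1|\Delta_s-\Delta_0|\,du\to0$ uniformly in $s$.

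By (14), the segment from $z_s^g(u)$ to $z_s^g(u)+vg$ lies between $z_s(u)$ and $z_s(u+v)$. Lemma A.1(b, c) gives
$$\big|\Delta_s(u)/v-\langle g,\tilde\Gamma(z_s(u))\rangle\big|\le\tilde S(z_s(u))-\tilde S(z_s(u+v)).$$
Together with (8), this yields
$$\sup_s\int_0^1\big|\langle g,\tilde\Gamma(z_s(u))-\tilde\Gamma(z_0(u))\rangle\big|\,du\le2v\log q+o(1).$$
The left side does not depend on $v$, so it tends to zero. By Lemma A.2(c), the same holds with the distance $d$ in place of the gate pairing.

*Return to $\pi$.* Write $z_t(u)=(0,\mu_u)$, and let $\Lambda_u=\Gamma(0,\mu_u)$ be computed under $\pi$. Apply (7) and (8) to both priors, and compare their difference quotients using (6). Lemma A.2(c) gives $\int_0^1d(\Lambda_u,\tilde\Gamma(0,\mu_u))\,du\to0$.

By Markov's inequality and (11), we can now choose $u=u_n\to0$ such that
$$\int_0^t\Big[d\big(\tilde\Gamma(z_s(u)),\Lambda_u\big)+|\tilde r(z_s(u))|\Big]ds\to0.\tag{15}$$
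Along this path, $\partial_s\tilde J(z_s)=-V(\tilde\Gamma(z_s))-\tilde r(z_s)+o(1)$. Integrating, and using (6) and (15),
$$\tilde J(z)=J(0,\mu_u)+tV(\Lambda_u)+o(1).$$

By (15) and Lemma A.2(a), there is $\eta=\eta_n\to0$ with
$$\mu_u\preceq\mu+t\nu(\Lambda_u)+\eta e\preceq\mu_u+2\eta e.$$
The first relation gives $\Lambda_u\preceq T_{z+\eta e}\Lambda_u$. The two together give $B(\Lambda_u;z+\eta e)=\tilde J(z)+o(1)$. By Lemma A.3,
$$\Phi(z)\le\Phi(z+\eta e)+C\eta\le\tilde J(z)+o(1).\qquad∎$$

## E Proof of Theorem 3

Write $z_u=z+ue_*$. Fix $g=g_j$ and a small $v>0$, and put $v'=2^jv$. For $u\ge v'$, both $z_u\pm vg$ are experiments, and they lie between $z_{u-v'}$ and $z_{u+v'}$.

For $\Lambda\in\mathcal M_u$, equation (3) and Lemma A.1(d) give
$$\Phi(z_u\pm vg)\le\Phi(z_u)\pm v\langle g,\Lambda\rangle .$$
Replace $\Phi$ by $J$ using Theorem 2. Since $J$ is concave in the direction $g$,
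$$\langle g,\Gamma(z_u+vg)\rangle-o(1)\le\langle g,\Lambda\rangle\le\langle g,\Gamma(z_u-vg)\rangle+o(1),$$
uniformly in $u$ and $\Lambda$.

The number $\langle g,\Gamma(z_u)\rangle$ lies in the same interval. Its length is at most $S(z_{u-v'})-S(z_{u+v'})+o(1)$, whose integral over $[v',1]$ is at most $2v'\log q+o(1)$. Let $n\to\infty$ and then $v\to0$. Both states have mean $b$, so Lemma A.2(c) completes the proof. ∎

## F Proof of Theorem 5

We show that the labels have at most polynomial density relative to independent labels. Repetition then makes each learner reliable enough to absorb this factor. Constants may depend on $u$, the assay and the tables. We use the standard type-counting bounds of Csiszár & Körner (2011, Chapter 2).

**Lemma F.1.** *Let $(X_j,Y_j)$ be independent pairs of finite random variables with $\mathbb P(Y_j=y\mid X_j)\ge\alpha\,\mathbb P(Y_j=y)$, where $0<\alpha<1$. If $0\le\varphi(Y)\le1$ and $\mathbb E\varphi\ge1/2$, then $\mathbb P(\mathbb E[\varphi\mid X]\le\epsilon)\le2\epsilon^{\alpha/2}$.*

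*Proof.* Let $\mathcal N$ resample each $Y_j$ from its marginal with probability $\alpha$. Reverse hypercontractivity (Mossel et al., 2013) states that $\|\mathcal N\varphi\|_{s'}\ge\|\varphi\|_s$ for $\varphi\ge0$, whenever $s'<s<1$ and $(1-\alpha)(1-s')\le1-s$. Taking $s=-s'=\alpha/2$ gives $\mathbb E(\mathcal N\varphi)^{-\alpha/2}\le2$.

The channel from $X$ to $Y$ factors as a channel with the same output law, followed by $\mathcal N$. Jensen's and Markov's inequalities finish the proof. ∎

*Setup.* Let $a_j$ be the activity of the $j$th listed molecule. The *type* of a cell consists of its load, its readout and its multiset of activities. Let $\Xi$ be the arrangement of the list into cells, together with their readouts. Let $\mathcal F$ collect the list, the number of cells of each type, the folds, the validation set, the private inputs and all coins.

Given $\mathcal F$, the arrangement is uniform among those with the prescribed type counts. We work on the event, of probability $1-o(1)$, that these counts and the activity counts in each fold are within $n^{2/3}$ of their means.

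Write the expected number of listed molecules of activity $a$ as $n\,b_f(a)\lambda(a)$. A kernel $\kappa(\ell\mid a)$ on the labels of round $s$ is *good* if:

- its entries are fractions with denominators at most $Cn$;
- it never gives a false exact readout;
- after all but the latest scores are forgotten, $\lambda(a)\kappa(\cdot\mid a)$ is entrywise within $\epsilon_0$ of $\nu_{Q_{s-1}}+(u/2)e$.

Here the cellmates' scores are unordered, and $\epsilon_0$ is a small constant chosen below. There are polynomially many good kernels. Under the law $\mathbb P_\kappa$, let $\mathcal F$ have its true distribution, and draw the labels independently from $\kappa(\cdot\mid a_j)$.

For arrays $\ell$ of labels and $c$ of score histories, define
$$\mathcal I(\ell,c)=\sum_j\log\frac{\hat P(\ell_j\mid a_j,c_j)}{\hat P(\ell_j\mid a_j)},$$
where hats denote empirical laws.

For a *fixed* array $c$, let $L^s(\Xi,c)$ be the resulting labels of round $s$. Their law is invariant under permutations that preserve $(a,c)$. The orbit of $\ell$ under these permutations has at least $n^{-C}\prod_j\hat P(\ell_j\mid a_j,c_j)^{-1}$ elements. So, for any event $\mathcal B$ invariant under the same permutations,
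$$\mathbb P\big(L^s(\Xi,c)=\ell,\ \mathcal B\mid\mathcal F\big)\le n^Ce^{\mathcal I(\ell,c)}\,\mathbb P(\mathcal B\mid\mathcal F)\prod_j\hat P(\ell_j\mid a_j).\tag{16}$$

A label array $\ell$ of round $s$ determines the earlier label arrays. Given $\mathcal F$, it therefore determines the scores $c^{\le s}(\ell)$. By induction over rounds, the actual labels $\ell^s$ equal $\ell$ exactly when $L^s(\Xi,c^{<s}(\ell))=\ell$. This lets us apply (16) despite the feedback.

*Induction.* We prove the following statement for each $s$.

$H_s$: with probability $1-o(1)$, the empirical kernel of $\ell^s$ is good and $\mathcal I(\ell^s,c^{<s})\le C\log n$.

For $s=1$ the scores are constant, so $\mathcal I=0$. The kernel is good by the law of large numbers.

Assume $H_s$. On its event, (16) bounds the true law of $(\mathcal F,\ell^s)$ by $n^C\sum_{\kappa\text{ good}}\mathbb P_\kappa$. So there is a constant $A$ with the following property. Any event of probability $O(n^{-A})$ under every good $\mathbb P_\kappa$ has true probability $o(1)$.

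**Step 1: the learners succeed.** Fix a fold. Given their activities, the molecules outside it are independent draws from $p(\cdot\mid f=a)$. Their vector of activity counts fluctuates on the scale $\sqrt n$. Its point probabilities are $O(n^{-q/2})$, because the exact measurements contribute independent Poisson summands with means of order $n$. The outside molecules are therefore contiguous to a Poisson process of the same intensity.

Give each molecule of this Poisson process the outcome $o$ with probability
$$\tau(o\mid a)=\frac{\nu_{Q_{s-1}}(o\mid a)}{(1-\delta)\lambda(a)},$$
and otherwise discard it. This produces exactly the design $\nu_{Q_{s-1}}$. Say that the learner *succeeds* if its table is within $\epsilon_n$ of $Q_s$, where $\epsilon_n\to0$ slowly. By contiguity, with probability $1-o(1)$, the outside molecules and the private input are such that outcomes drawn from $\tau$ give success with probability at least $3/4$. Restrict to this event in $\mathcal F$.

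For each good $\kappa$ there is a stochastic matrix $M$ with $\kappa M=\tau$ and all entries at least $2\alpha$. To construct it, note that Assumption 1 makes each outcome of $\nu_{Q_{s-1}}$ either positive for all activities or zero for all. Delete the latter outcomes. Keep each remaining cell label with probability $1-\delta$, forgetting old scores. In addition, send every label to every outcome with probability $2\alpha$.

The shortfall in the intensity of $o$ is then
$$\big(1-(1-\delta)^2\big)\,\nu_{Q_{s-1}}(o\mid a)+O(\epsilon_0+\alpha).$$
Choose $\delta$ small relative to $u/\bar m$, and then choose $\epsilon_0$ and $\alpha$ much smaller. The shortfall is positive and can be topped up from the exact labels. Every label keeps a discard probability of at least $2\alpha$.

Rounding $M$ to the grid leaves its entries at least $\alpha$ and its success probability at least $1/2$. Apply Lemma F.1 under $\mathbb P_\kappa$. Except with probability $2n^{-A}$, the labels are such that each trial succeeds with probability at least $n^{-2A/\alpha}$. If $C_s\ge2A/\alpha+1$, some trial then succeeds except with probability $e^{-n}$.

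Under $\mathbb P_\kappa$, the candidates are independent of the validation set. Given the activities, the selected classifier is also independent of the molecules in its own fold. Hoeffding's inequality gives two conclusions, except with probability $O(n^{-A})$. The selected table is $Q_s+o(1)$, and the empirical law of the new scores given activity is $Q_s(c\mid a)+o(1)$. Both therefore hold, for all folds, with true probability $1-o(1)$.

**Step 2: scores are nearly independent of old labels.** Under $\mathbb P_\kappa$, the scores $c^{\le s}$ in a fold depend only on $\mathcal F$ and on labels outside that fold. Let $\hat P_i$ be the empirical law in fold $i$. Type counting gives
$$\mathbb P_\kappa\Big(\sum_{j\in\text{fold }i}\log\frac{\hat P_i(\ell_j\mid a_j,c_j^{\le s})}{\kappa(\ell_j\mid a_j)}>w\Big)\le n^Ce^{-w}.$$
Empirical laws maximize likelihood, so the sum of these statistics over folds dominates $\mathcal I(\ell^s,c^{\le s})$. Hence $\mathcal I(\ell^s,c^{\le s})\le C\log n$ with true probability $1-o(1)$.

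**Step 3: the new labels.** Fix a score array $c$ whose latest scores have empirical law $Q_s(c\mid a)+o(1)$. Let $\mathcal B(c)$ be the event that $L^{s+1}(\Xi,c)$ violates the conditions of $H_{s+1}$. We claim that $\mathbb P(\mathcal B(c)\mid\mathcal F)\le n^{-A'}$ for any prescribed $A'$, if the constant in $H_{s+1}$ is large enough.

By symmetry, we may fix the arrangement and shuffle score histories among molecules of equal activity. A shuffle is the same as independent draws from $\hat P(c\mid a)$, conditioned on an event of probability at least $n^{-C}$.

With independent draws, a molecule's own history is independent of its label. So the expected empirical law of $(a,c,\ell)$ has the form $\hat P(a,c)\kappa'(\ell\mid a)$. By the cell type counts, $\lambda\kappa'$ projects to $\nu_{Q_s}+(u/2)e+o(1)$.

Cells of the same type now carry independent, identically distributed tuples of histories. Apply type counting to each cell type, followed by data processing and convexity of KL divergence. The empirical law of $(a,c,\ell)$ is then within divergence $C(\log n)/n$ of its expectation. The failure probability is any prescribed inverse polynomial, for $C$ large enough. This bounds $\mathcal I$ by $C\log n$, and Pinsker's inequality makes the empirical kernel good. The claim follows.

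Finally, sum (16) with $c=c^{\le s}(\ell)$ and $\mathcal B=\mathcal B(c)$. The sum runs over arrays $\ell$ that have a good kernel and satisfy the conclusions of Steps 1 and 2. It is at most $n^{C-A'}$, with $C$ independent of $A'$. Taking $A'>C$ proves $H_{s+1}$. Step 1 in round $R$ proves the theorem. ∎

## G Proof of Corollary 6

Reserve data from $\mu+(u/2)e$ as the learners' private input. Start from the constant table $Q_0$. Given $Q_{s-1}$, choose $u_s\in(u/4,u/2)$ at which the concave function $u'\mapsto\lim_nJ(0,\mu+\nu_{Q_{s-1}}+u'e)$ is differentiable. Put $z_s=(0,\mu+\nu_{Q_{s-1}}+u_se)$.

Differentiability gives $\lim_{v\to0}\limsup_n\sigma_v(z_s)=0$. By (7) and Lemma A.2(c), $\Gamma(z_s)$ converges to a state $\Gamma_s$. By (10), so does $\Gamma_D$, in probability.

Partition the simplex into small bins with $\Gamma_s$-null boundaries. Let $\mathcal L_s$ report the bin containing the posterior vector from $z_s$. Given $D$, the $(a,c)$ entry of its table has mean $\int_c\rho(a)\,d\Gamma_D$. Its expected conditional variance vanishes, by (9) with $m=2$. So the table tends in probability to $Q_s(a,c)=\int_c\rho(a)\,d\Gamma_s$.

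Theorem 5, with $u/2$ in place of $u$, thus applies to all $f$ outside a set of prior mass $o(1)$. Act optimally on the final bin. For fine bins, the expected loss is at most $\mathrm{risk}(\Gamma(z_R))+\epsilon+o(1)$.

It remains to show that $\underline\Lambda\preceq\Gamma(z_R)$ for large $n$. Let $\Lambda_0$ be the point mass at $b$, and let $\Lambda_{s+1}=T_{z+(u/8)e}\Lambda_s$. This sequence increases. For fine bins and large $n$, Lemma A.2(a) gives $\nu(\Gamma(z_s))\preceq\nu_{Q_s}+(u/8)e$, and likewise $\nu(\Lambda_0)\preceq\nu_{Q_0}+(u/8)e$. Since $u_s>u/4$, induction gives $\Lambda_s\preceq\Gamma(z_s)$ for $1\le s\le R$.

The second moments $\int\|\rho\|_2^2\,d\Lambda_s$ increase within $[0,1]$. Some step $s<R$ therefore raises them by at most $1/R$. The martingale coupling gives $d(\Lambda_s,\Lambda_{s+1})\le\sqrt{q/R}$.

Take $R$ large, depending only on $u$ and the assay. Then $\nu(\Lambda_{s+1})\preceq\nu(\Lambda_s)+(u/8)e$, so $T_z\Lambda_{s+1}\preceq\Lambda_{s+1}$. All iterates of $\Lambda_0$ under $T_z$ stay below $\Lambda_{s+1}$. Hence
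$$\underline\Lambda\preceq\Lambda_{s+1}\preceq\Lambda_R\preceq\Gamma(z_R).$$
Risk is decreasing in this order, which completes the proof. ∎
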